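# Short positions and static-arbitrage upper bounds on basket options

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sets of quoted European basket options for which selling options short never lowers the cost of static super-replication. The model has one period, nonnegative asset prices, and frictionless trading in cash and forwards. Group the quoted options into smiles, that is, options to exchange the same two baskets at different strikes. Short option positions are unnecessary, for all arbitrage-free bid and ask prices and all basket options with weights of any sign, if and only if the matrix with one row per smile has no square submatrix in which every row takes both signs. In that case the sharp upper bound on $n$ assets is the value of a linear program in $n+1$ variables, and arbitrage can be detected one smile at a time. In every other market, the long-only hedging cost of some basket option exceeds its sharp bound by an unbounded factor as prices vary. When the quoted options and the new option are calls with nonnegative weights and positive strikes, and there are no spreads, exactly one further configuration is admissible. This identifies the markets in which the relaxation of d'Aspremont and El Ghaoui, supplied with all forward prices, always gives the sharp upper bound.

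## 1 Introduction

We consider the sharp static-arbitrage upper bound on a basket option, given quotes for other basket options with the same maturity. This bound is the cost of the cheapest portfolio of quoted instruments whose payoff dominates that of the new option. In principle the portfolio may both buy and sell options.

Peña, Vera and Zuluaga [9] compute such portfolios for an index call from bid and ask prices of vanilla calls. They point out that, in their experiments, the portfolios hold no short positions. Other quotes can behave differently. For example,

$$(S_1-1)^+\le (S_1+S_2-1)^+-(S_2-1)^+\qquad (S\in\mathbf R^2_+), \tag{1}$$

and the right-hand side can cost nothing while every long-only hedge has positive cost (Section 4.1). We ask which sets of quoted options share the behavior of vanilla calls: *when is it never useful to sell an option short?*

The closest earlier results concern vanilla quotes. Hobson, Laurence and Wang [5] obtain optimal hedges made of long calls for baskets with positive weights. Explicit hedges for weights of any sign are given in [9], and a linear-size linear program (LP) with bid–ask spreads in [9, 10]. D'Aspremont and El Ghaoui [1] introduce a polynomial-size LP relaxation for general basket quotes and prove that its upper bound is tight for vanilla quotes. Exact methods for general quotes enumerate the regions of a hyperplane arrangement [9] or solve mixed-integer subproblems [7, 8]. We know of no characterization of the markets in which long-only hedges, or the relaxation of [1], are exact.

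We give both characterizations, assuming that cash and forwards trade without friction. Short option positions are never needed exactly when the quoted options are *acyclic*, a condition on which assets lie on opposite sides of which smiles (Theorem 3). Vanilla markets are acyclic. So are forests of exchange options, and an index smile together with nested relative-performance options on its constituents. In all acyclic markets the super-replication constraint has a short LP description (Theorem 4), which extends [9, Theorem 11]. Outside this class, long-only hedging fails to approximate some bound within any constant factor. For calls with nonnegative weights and no spreads, the quoted baskets must be pairwise proportional or disjoint, apart from one exceptional block of three options (Theorem 6).

Our acyclicity condition is the *mixed dominating* property that Fischer and Shapiro [3] used to describe complete intersection binomial ideals. The proof of sufficiency relies on the decomposition theorem of Fischer, Morris and Shapiro [2]. The local test for arbitrage is an analogue of Vorob'ev's theorem on the extension of marginals [12]. Tardella [11] studies when convex envelopes distribute over sums, a property that we also use. Our proof of necessity shows that, in any other market, the options needed to replace short positions could not form a finite set.

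Section 2 sets up the model and computes the long-only bounds. Section 3 states and proves the two characterizations. Section 4 works out three examples.

## 2 Long-only bounds via linear programming

Let $S\in\mathbf R^n_+$ be the asset prices at maturity, and let the interest rate be zero. We treat cash as asset $0$ and put $N=\{0,\dots,n\}$ and $s=(1,S)$. The option $(w\cdot S-K)^+$ then has payoff
$$h_a(s):=(a\cdot s)^+,\qquad a=(-K,w).$$
All our payoffs are continuous and positively homogeneous in $s$. An inequality between them therefore holds for $s_0=1$ if and only if it holds on all of $\mathbf R^N_+$. We write $e_i$ for the unit vectors.

A vector is *mixed* if it has a positive and a negative entry; otherwise $h_a$ is linear. A *market* is a finite set $\mathcal A$ of mixed vectors with distinct hyperplanes $a^\perp$. A *portfolio* is a function
$$f(s)=z\cdot s+\sum_{a\in\mathcal A}y_ah_a(s),$$
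and it determines its positions $(z,y)$ uniquely.

*Quotes* consist of forward prices $\phi\in\mathbf R^N_+$ with $\phi_0=1$, and bid and ask prices $\underline p_a\le\overline p_a$. They give
$$\operatorname{cost}(f)=z\cdot\phi+\sum_a\big(y_a^+\overline p_a-y_a^-\underline p_a\big).$$
Quotes are *arbitrage-free* if $f\ge0$ implies $\operatorname{cost}(f)\ge0$, and *frictionless* if $\underline p=\overline p$. They are *model prices* if $\operatorname{cost}(f)=\mathbb E_\pi f(1,S)$ for all $f$ and some finitely supported distribution $\pi$ on $\mathbf R^n_+$.

For a payoff $\psi$ define
$$U(\psi)=\inf\{\operatorname{cost}(f): f\ge\psi\}.$$
Let $U_+(\psi)$ be the same infimum over *long-only* portfolios, meaning $y\ge0$. Let $U_{++}(\psi)$ be the infimum over portfolios with $y\ge 0$ and $z\ge0$. Thus $U\le U_+\le U_{++}$. We write $U(b)$ for $U(h_b)$, and likewise for the other two. For model prices, $U(b)$ is the sharp upper bound over all distributions that match the quotes [9, Proposition 1].

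Long-only portfolios are convex. They may contain puts, since $h_{-a}=h_a-a\cdot s$. Replacing $a$ by any nonzero multiple, and converting its quotes accordingly, changes neither $U$ nor $U_+$.

**Proposition 1.** *For arbitrage-free quotes and $b\in\mathbf R^N$,*
$$U_+(b)=\max\{b\cdot x:\ 0\le x\le\phi,\ \ a\cdot\phi-\overline p_a\le a\cdot x\le\overline p_a\ \ (a\in\mathcal A)\}, \tag{2}$$
$$U_{++}(b)=\max\{b\cdot x:\ 0\le x\le\phi,\ \ a\cdot x\le\overline p_a\ \ (a\in\mathcal A)\}. \tag{3}$$
*Moreover, $U_+(b)$ is attained in a finite set $\mathcal G_b$ of long-only super-replicating portfolios that does not depend on the quotes.*

*Proof.* Absence of arbitrage gives $\overline p_a\ge\max(0,a\cdot\phi)$, so $x=0$ is feasible in (2).

Let $f\ge h_b$ be long-only. Then $f(s)=\max_{0\le\theta\le y}(z+\sum\theta_aa)\cdot s$. By the minimax theorem there are $0\le\theta,\theta'\le y$ with $b\le z+\sum\theta_aa$ and $0\le z+\sum\theta'_aa$. For $x$ feasible in (2), multiply these inequalities by $x$ and by $\phi-x$, and add:
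$$b\cdot x\le z\cdot\phi+\sum_a y_a\max\{0,\ a\cdot x,\ a\cdot(\phi-x),\ a\cdot\phi\}\le\operatorname{cost}(f).$$

Conversely, the dual of (2) has variables $\alpha,\lambda,\mu\ge0$ and constraints $b\le\alpha+\sum(\lambda_a-\mu_a)a$. Its objective is the cost of the long-only portfolio $\alpha\cdot s+\sum(\lambda_ah_a+\mu_ah_{-a})$, which dominates $h_b$. This proves (2). The vertices of the dual polyhedron give $\mathcal G_b$.

For (3), take $\mu=0$ in the dual. In the other direction, if $f\ge h_b$ has $z,y\ge0$, then $b\cdot x\le f(x)\le\operatorname{cost}(f)$ for every $x$ feasible in (3). □

**Remark 2.** (i) For vanilla quotes, fix $x_0=\tau$. The constraints of (2) separate into
$$\phi_i-\min_j\{\overline p_i^{\,j}+(1-\tau)K_i^j\}\le x_i\le\min_j\{\overline p_i^{\,j}+\tau K_i^j\},$$
where the forward counts as the call with strike zero. Thus (2) reduces to the closed-form bound of [9, Theorem 13].

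(ii) For nonnegative weights and strikes and model prices, (3) is the upper bound of the relaxation in [1, Proposition 3], when all forward prices are included in its data. Indeed, $(x_1,\dots,x_n,-x_0)$ is the subgradient that this relaxation assigns to the new option. Conversely, an optimal $x$ extends to a feasible point of the relaxation by using subgradients of the price function of $\pi$ at the quoted instruments.

## 3 Markets in which short positions are unnecessary

The *legs* of a mixed vector $a=a^+-a^-$ are the disjoint baskets $a^+$ and $a^-$. Two options $a,c$ belong to the same *smile* if $c=\alpha a^+-\beta a^-$ with $\alpha\beta>0$. After normalization, a smile $\sigma$ consists of vectors $u_\sigma-Kv_\sigma$, with fixed legs $u_\sigma,v_\sigma$ and finitely many strikes $K>0$. Every portfolio can then be written as
$$f(s)=z\cdot s+\sum_\sigma F_\sigma(u_\sigma\cdot s,\,v_\sigma\cdot s),\qquad F_\sigma(\xi,\eta)=\sum_Ky_{\sigma,K}(\xi-K\eta)^+. \tag{4}$$

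A smile *separates* two assets if they lie in opposite legs. A *cycle* consists of $k\ge2$ distinct smiles $\sigma_1,\dots,\sigma_k$ and distinct assets $i_1,\dots,i_k\in N$ such that $\sigma_t$ separates $i_t$ and $i_{t+1}$, with indices taken modulo $k$. A market without cycles is *acyclic*.

Any $k$ edges on $k$ vertices contain a cycle. Acyclicity therefore means that the matrix with rows $u_\sigma-v_\sigma$ has no square submatrix whose rows are all mixed. Such matrices are called *mixed dominating*. In particular, an acyclic market has at most $n$ smiles.

### 3.1 General case: unrestricted weights

Call $b\in\mathbf R^N$ *regular* if there is a constant $\kappa$ with $U_+(b)\le\kappa\,U(b)$ for all model prices. Call quotes *locally arbitrage-free* if, for each smile, every nonnegative portfolio of its options and its two legs has nonnegative cost. The *convex envelope* of a portfolio is the supremum of its linear minorants on $\mathbf R^N_+$.

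**Theorem 3.** *For any market the following are equivalent.*

*(a) The market is acyclic.*

*(b) The convex envelope of every portfolio $(z,y)$ is a portfolio $(\check z,\check y)$ with $0\le\check y\le y^+$.*

*(c) $U_+(\psi)=U(\psi)$ for all arbitrage-free quotes and every maximum $\psi$ of finitely many linear functions.*

*(d) Every $b\in\mathbf R^N$ is regular.*

*(e) All locally arbitrage-free quotes are arbitrage-free.*

In an acyclic market, therefore, the sharp bound $U(b)$ is given by (2) and does not depend on the bids. The theorem rests on the next two statements, which we prove in Section 3.3.

**Theorem 4.** *In an acyclic market, a portfolio (4) satisfies $f(s)\ge\ell\cdot s$ on $\mathbf R^N_+$ if and only if there are numbers $\alpha_\sigma,\beta_\sigma$ such that*
$$F_\sigma(\xi,\eta)\ge\alpha_\sigma\xi+\beta_\sigma\eta\ \text{ on }\mathbf R^2_+\text{ for all }\sigma,\qquad z+\sum_\sigma(\alpha_\sigma u_\sigma+\beta_\sigma v_\sigma)\ge\ell. \tag{5}$$

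The first condition need only be checked at $(1,0)$, $(0,1)$ and the points $(K,1)$. So (5) consists of at most $|\mathcal A|+3n+1$ linear inequalities. Its two instances $\ell=0$ and $\ell=b$ describe all portfolios that super-replicate $h_b$. Position limits and diversification constraints can therefore be added as in [9].

**Proposition 5.** *If every vector is regular, then the market is acyclic.*

*Proof of Theorem 3.* Say that the market *splits* if $f\ge\ell\cdot s$ always implies (5). By Theorem 4, (a) implies splitting.

*Splitting is equivalent to (e).* Let $\mathcal C$ be the polyhedral cone generated by the payoffs $s_i$ and the nonnegative single-smile portfolios. Splitting says that every nonnegative portfolio lies in $\mathcal C$. Costs add over different smiles, so this implies (e).

Conversely, take a linear functional that is nonnegative on $\mathcal C$. Adding $f\mapsto\varepsilon f(e_0)$ and normalizing gives locally arbitrage-free frictionless quotes. Apply (e) and let $\varepsilon\downarrow0$: the functional is nonnegative on all nonnegative portfolios. By Farkas' lemma these portfolios lie in $\mathcal C$.

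*Splitting implies (b).* Let $\check F_\sigma$ be the convex envelope of $F_\sigma$ on $\mathbf R^2_+$. On the half-line $\eta=1$ it is piecewise linear, and it has kinks only at strikes where it touches $F_\sigma$. At such a strike $F_\sigma-\check F_\sigma$ has a local minimum, so the jump in slope satisfies $0<\check y_{\sigma,K}\le y_{\sigma,K}$. Hence
$$\check f=z\cdot s+\sum_\sigma\check F_\sigma(u_\sigma\cdot s,v_\sigma\cdot s)$$
is a convex portfolio below $f$ with $0\le\check y\le y^+$. By (5) it lies above every linear minorant of $f$, so it is the envelope.

*(b) implies (c).* If $f\ge\psi$, then $\check f\ge\psi$. The positions $\check y_a$ and $y_a-\check y_a$ never have opposite signs. Therefore
$$\operatorname{cost}(f)=\operatorname{cost}(\check f)+\operatorname{cost}(f-\check f)\ge\operatorname{cost}(\check f).$$

Finally, (c) implies (d) with $\kappa=1$, and (d) implies (a) by Proposition 5. □

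### 3.2 Special case: nonnegative weights

Call a vector *ordinary* if it is $(-K,w)$ with $K>0$ and $0\ne w\ge0$. Call a market ordinary if all its vectors are. Join two quoted options when their baskets share one of the assets $1,\dots,n$, and call the connected components *blocks*. Cash lies in the negative leg of every option, so an ordinary market is acyclic exactly when each block is a single smile.

If the new option is also required to be ordinary, one more block becomes possible. A *triple* is a block that consists, up to scaling, of the three calls
$$(u\cdot S-1)^+,\qquad(v\cdot S-1)^+,\qquad((u+v)\cdot S-1)^+,$$
where $u,v\ge0$ are nonzero and have disjoint supports.

**Theorem 6.** *For an ordinary market the following are equivalent.*

*(a) Every block is a smile or a triple.*

*(b) $U_{++}(b)=U(b)$ for every ordinary $b$ and all arbitrage-free frictionless quotes.*

*(c) Every ordinary $b$ is regular.*

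*If spreads are allowed, then $U_+(b)=U(b)$ holds for every ordinary $b$ and all arbitrage-free quotes if and only if every block is a smile.*

By Remark 2(ii), condition (a) describes exactly the ordinary markets in which the upper bound of [1] is tight for all model prices and all ordinary options. The two components of the theorem are proved in Section 3.4.

**Proposition 7.** *Suppose that the market is ordinary and every block is a smile or a triple. If $b$ is ordinary and $f\ge h_b$ is a portfolio, then some portfolio $g$ with no short position of any kind satisfies $h_b\le g\le f$.*

**Proposition 8.** *If the market is ordinary and every ordinary vector is regular, then every block is a smile or a triple.*

*Proof of Theorem 6.* Frictionless arbitrage-free costs are monotone, so Proposition 7 shows that (a) implies (b). Next, (b) implies (c) because $U\le U_+\le U_{++}$. Proposition 8 closes the circle.

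For the last statement, sufficiency follows from Theorem 3. For necessity it remains to exclude a triple. Choose assets $i,l$ with $u_i,v_l>0$, and let $S$ be uniform on $\{0,\ e_i/u_i,\ 2e_l/v_l\}$. Take the resulting model prices, but raise the ask of $(u\cdot S-1)^+$ from $0$ to $1/3$. Let $b=(-1,u)$. Inequality (1) gives $U(b)=0$. The point $x=e_i/(3u_i)$ is feasible in (2), so $U_+(b)\ge1/3$. □

### 3.3 Proofs of Theorem 4 and Proposition 5

We use the following result [2, Theorem 2.2], which depends only on sign patterns.

> If a mixed dominating matrix has at least one row, then it has a row $m$, and its columns have a partition $I\cup J$, such that $m^+$ is supported in $I$, $m^-$ is supported in $J$, and every other row is supported in $I$ or in $J$.

A smile with this property lies on no cycle. Deleting such smiles one at a time therefore tests acyclicity in polynomial time.

*Proof of Theorem 4.* Clearly (5) is sufficient. For necessity, absorb $z$ into $\ell$ and use induction on the number of smiles. With no smiles, the claim is that $\ell\le0$, which is immediate.

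Otherwise, the decomposition theorem gives a smile with legs $u,v$ and payoff $F$ such that the hypothesis reads
$$g_I(s_I)+g_J(s_J)+F(u\cdot s_I,\,v\cdot s_J)\ge0. \tag{6}$$
Here $g_I$ is the payoff of the other smiles supported in $I$, minus $\ell_I\cdot s_I$, and $g_J$ is defined in the same way. Put
$$\alpha=-\inf\{g_I(s_I):s_I\ge0,\ u\cdot s_I=1\},\qquad\beta=-\inf\{g_J(s_J):s_J\ge0,\ v\cdot s_J=1\}.$$
Taking $s_J=0$ in (6) shows that $\alpha$ is finite, and that $g_I\ge0$ wherever $u\cdot s_I=0$. By homogeneity, $g_I+\alpha\,u\cdot s_I\ge0$ everywhere. Likewise $\beta$ is finite and $g_J+\beta\,v\cdot s_J\ge0$.

Now evaluate (6) at $\xi$ and $\eta$ times near-minimizers of the two infima. This gives $F(\xi,\eta)\ge\alpha\xi+\beta\eta$. The induction hypothesis, applied on $I$ with $\ell_I-\alpha u$ and on $J$ with $\ell_J-\beta v$, supplies the remaining coefficients. □

For Proposition 5 we need some geometric language. A *cell* is the intersection of $\mathbf R^N_+$ with some hyperplanes $s_i=0$ and some half-spaces $\pm a\cdot s\le0$, $a\in\mathcal A$. Both signs of the same $a$ may be used. Let $b$ take both signs on a cell $\Lambda$. We say that $b^\perp$ is *quoted on* $\Lambda$ if some $a\in\mathcal A$ agrees on $\Lambda$ with a nonzero multiple of $b$.

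**Lemma 9.** *Let $b$ be regular and take both signs on a cell $\Lambda$. Suppose that a portfolio $f$ satisfies $f\ge h_b$ on $\Lambda$, and that its zeros in $\Lambda\cap b^\perp$ span $H:=\operatorname{span}(\Lambda)\cap b^\perp$. Then $b^\perp$ is quoted on $\Lambda$.*

*Proof.* Let $d$ be the sum of the violations $s_i$ and $h_{\pm a}$ of the constraints that define $\Lambda$. It is a portfolio that vanishes on $\Lambda$. By Hoffman's bound [6], the distance from $s\in\mathbf R^N_+$ to $\Lambda$ is at most a constant times $d(s)$. Since $f-h_b$ is Lipschitz, adding a large multiple of $d$ to $f$ makes $f\ge h_b$ hold on all of $\mathbf R^N_+$.

Let $s^1,\dots,s^k\in\Lambda$ be zeros of $f$ that form a basis of $H$. For $\varepsilon>0$, the functional $g\mapsto\sum_tg(s^t+\varepsilon e_0)$ is a positive multiple of a system of model prices. By regularity, some $g_\varepsilon\in\mathcal G_b$ satisfies
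$$\sum_tg_\varepsilon(s^t+\varepsilon e_0)\le\kappa\sum_tf(s^t+\varepsilon e_0),$$
and the right-hand side tends to $0$ with $\varepsilon$. The set $\mathcal G_b$ is finite, so a single long-only $g\ge h_b$ vanishes at every $s^t$. Being convex, homogeneous and nonnegative, $g$ vanishes on the cone $\Gamma$ that these points generate.

Suppose that $b^\perp$ is not quoted on $\Lambda$. Then every $a\in\mathcal A$ that vanishes on $H$ vanishes on $\Lambda$. Choose $x$ in the relative interior of $\Gamma$ and off the hyperplanes of all the other $a$. Since $b$ takes both signs on $\Lambda$, the point $x$ is relatively interior to $\Lambda$. Near $x$ in $\Lambda$, the function $g$ is linear and nonnegative, and $g(x)=0$. So $g$ vanishes near $x$, which contradicts $g\ge b\cdot s$. □

We view a three-dimensional cell as a polygon whose vertices are its extreme rays. For a quadrilateral, scale the vertices so that $q_1+q_3=q_2+q_4$. The *defect* of an option $a$ is
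$$\delta(a)=h_a(q_1)+h_a(q_3)-h_a(q_2)-h_a(q_4)=\delta(-a).$$

**Lemma 10.** *Suppose that the diagonal $q_1q_3$ of a quadrilateral cell is cut out by a regular vector. If $\delta(a)>0$ for some $a\in\mathcal A$, then $q_1q_3$ is quoted. This is the case, in particular, if $q_2q_4$ is quoted. Consequently, if both diagonals are cut out by regular vectors and some defect is nonzero, then both are quoted.*

*Proof.* Let $b$ be the regular vector, and label the vertices so that $b\cdot q_4>0>b\cdot q_2$. Let $\ell$ be a linear function that agrees with $h_a$ at $q_1,q_2,q_3$. The concave portfolio $\ell-h_a$ vanishes at those vertices and equals $\delta(a)$ at $q_4$. A positive multiple of it dominates $h_b$ at all four vertices, and hence on the cell. Now apply Lemma 9.

If $a$ cuts out $q_2q_4$, then $a\cdot q_1=-a\cdot q_3\ne0$, so $\delta(a)>0$. □

A *cevian* of a triangle is a line through a vertex that meets the interior of the opposite side.

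**Lemma 11.** *Suppose that every vector is regular, and let $ABC$ be a triangular cell.*

*(i) It is impossible for all three vertices to have quoted cevians.*

*(ii) If a quoted line meets the interiors of $AB$ and $AC$ at $P$ and $Q$, then every defect on the quadrilateral $PBCQ$ is zero.*

*Proof.* (i) Let $AA'$, $BB'$, $CC'$ be quoted cevians, with $B'$ as close to $A$ as possible. Let $O=AA'\cap BB'$, and scale so that $A'+B'=C+O$ in the quadrilateral cell $CB'OA'$. The option $c$ that cuts out $CC'$ vanishes at $C$ and has opposite signs at $A'$ and $B'$. Hence
$$h_c(A')+h_c(B')>h_c(A'+B')=h_c(C)+h_c(O).$$
By Lemma 10, $A'B'$ is quoted. By symmetry, so are $B'C'$ and $C'A'$.

Let $M=AA'\cap B'C'$. The lines $AA'$ and $B'C'$ cut out the quadrilateral cell $BA'MC'$, whose diagonal $A'C'$ is quoted. So $BM$ is quoted. But $M$ is interior to the triangle $ABB'$, so the cevian $BM$ meets $AC$ strictly between $A$ and $B'$. This contradicts the choice of $B'$.

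(ii) Otherwise $PC$ and $QB$ are both quoted. If they meet at $O$, they cut out the cell $APOQ$, whose diagonal $PQ$ is quoted. Then $AO$ is quoted as well, which contradicts (i). □

**Lemma 12.** *Let $a_i>0>a_j,a_l$ and $c_i>0$, and put $\rho_m=c_m/a_m$. Consider the quadrilateral $a\cdot s\le0$ in the triangle $e_ie_je_l$. The defect of $c$ on it is zero if and only if*
$$\min(\rho_i,\rho_j^+)=\min(\rho_i,\rho_l^+). \tag{7}$$
*If in addition $c_j,c_l<0$, and both this defect and the one with $a$ and $c$ exchanged are zero, then $\rho_j=\rho_l$.*

*Proof.* Put $\hat e_m=e_m/|a_m|$. The vertices are $\hat e_m$ and $\hat e_i+\hat e_m$ for $m=j,l$, and
$$h_c(\hat e_i+\hat e_m)-h_c(\hat e_m)=(\rho_i-\rho_m)^+-(-\rho_m)^+=\rho_i-\min(\rho_i,\rho_m^+).$$
This gives (7). Exchanging $a$ and $c$ inverts the ratios, and gives $\max(\rho_i,\rho_j)=\max(\rho_i,\rho_l)$. Adding this to (7) yields $\rho_j=\rho_l$. □

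*Proof of Proposition 5.* Suppose that there is a cycle, and take a shortest one, of length $k$.

*Case $k=2$.* After changing signs, there are options $a,c$ from different smiles with $a_i,c_i>0>a_j,c_j$. Let $l$ be any other index with $(a_l,c_l)\ne0$. We claim that $a_l$ and $c_l$ have the same strict sign, and that $\rho_l=\rho_i$ if they are positive and $\rho_l=\rho_j$ if they are negative.

The claim is unchanged if we exchange $a$ and $c$, or if we negate both and exchange $i$ and $j$. So assume $a_l<0$. Lemma 11(ii) gives (7), whose left-hand side is positive. Hence $c_l<0$. Lemma 11(ii) now also applies with $a$ and $c$ exchanged, and Lemma 12 gives $\rho_l=\rho_j$.

The claim shows that $c=\rho_ia^+-\rho_ja^-$. So $a$ and $c$ lie in the same smile, a contradiction.

*Case $k\ge3$.* Choose $a^t\in\sigma_t$. Among $i_1,\dots,i_k$, the vector $a^t$ is nonzero only at $i_t$ and $i_{t+1}$. Indeed, a third nonzero entry would be separated from one of these two, giving a shorter cycle.

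In the face spanned by $e_{i_1},\dots,e_{i_k}$, impose $a^t\cdot s=0$ for $3\le t\le k-1$. The resulting cell is a triangle with vertices $e_{i_1}$, $e_{i_2}$ and a vector $r$ with support $\{i_3,\dots,i_k\}$. The options $a^1,a^2,a^k$ cut out cevians from $r$, $e_{i_1}$, $e_{i_2}$, respectively. This contradicts Lemma 11(i). □

### 3.4 Proofs of Propositions 7 and 8

In this subsection we set $s_0=1$ and regard $e_1,\dots,e_n$ as points at infinity.

*Proof of Proposition 7.* Let $b=(-K,w)$. Regard each asset that occurs in no option as a block, namely a smile with no strikes. Write $f=\sum_Bf_B(S_B)$ as a sum over blocks, and put
$$c_B=\inf f_B,\qquad d_B=\inf(f_B-w_B\cdot S_B).$$
These numbers are finite, with $d_B\le c_B$, $\sum c_B\ge0$ and $\sum d_B\ge-K$. Moreover,
$$f_B-c_B\ge\big(w_B\cdot S_B-(c_B-d_B)\big)^+.$$
If a portfolio $g_B$ without short positions lies between the two sides for each $B$, then $g=\sum_B(c_B+g_B)$ has the required properties. So it suffices to treat one block, with $w\ge0$ and $K\ge0$.

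Suppose that the block is a triple, and write $f=\ell\cdot S+F(u\cdot S,v\cdot S)$. Put
$$\alpha_1=\max_{u_i>0}\frac{-\ell_i}{u_i},\qquad\beta_1=\max_{u_i>0}\frac{w_i-\ell_i}{u_i},$$
and define $\alpha_2,\beta_2$ from $v$ in the same way. Then $\gamma:=\beta-\alpha\ge0$. Evaluating $f\ge0$ and $f\ge w\cdot S-K$ at vectors supported on the maximizing indices gives
$$G(\xi,\eta):=F(\xi,\eta)-\alpha_1\xi-\alpha_2\eta\ \ge\ \psi(\xi,\eta):=(\gamma_1\xi+\gamma_2\eta-K)^+.$$
The vector $\lambda=\ell+\alpha_1u+\alpha_2v$ is nonnegative, and $f=\lambda\cdot S+G$. Also $\lambda+\gamma_1u+\gamma_2v\ge w$, so $\lambda\cdot S+\psi\ge(w\cdot S-K)^+$. It remains to place a portfolio without short positions between $\psi$ and $G$.

Write $\psi_{jk}=\psi(j,k)$, so that $\psi_{00}=0$, and take
$$\begin{aligned}g_0={}&\psi_{10}\,\xi+\psi_{01}\,\eta+(\psi_{11}-\psi_{10}-\psi_{01})(\xi+\eta-1)^+\\&+(\gamma_1-\psi_{11}+\psi_{01})(\xi-1)^++(\gamma_2-\psi_{11}+\psi_{10})(\eta-1)^+.\end{aligned}$$
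The coefficients are nonnegative, because $\psi$ is superadditive and its partial slopes are at most $\gamma_1$ and $\gamma_2$. The function $g_0$ agrees with $\psi$ at the corners of the unit square, and it has the same asymptotic slopes along both axes. These corners and directions generate each region cut out by the three quoted lines. On each region $g_0$ and $G$ are affine and $\psi$ is convex. Hence $\psi\le g_0\le G$.

For a smile, make the same reduction without $v$. Let $g_0$ interpolate $\psi$ linearly at $0$ and at the strikes, with final slope $\gamma_1$. Then $\psi\le g_0\le G$ as before. Since $g_0$ is convex, nondecreasing and zero at $0$, it has no short position. □

For Proposition 8 we first consider the face spanned by cash and two assets, say $1$ and $2$. For $\alpha,\beta\in(0,\infty]$, not both infinite, let $L(\alpha,\beta)$ be the line $S_1/\alpha+S_2/\beta=1$. Each such line is cut out by an ordinary vector. It is *vertical* if $\beta=\infty$, *horizontal* if $\alpha=\infty$, and *oblique* otherwise.

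**Lemma 13.** *Assume the hypotheses of Proposition 8. Suppose that an oblique line is quoted on this face, and that the quoted lines are not all parallel. Then the quoted lines are exactly $L(\alpha,\beta)$, $L(\alpha,\infty)$ and $L(\infty,\beta)$, for some finite $\alpha,\beta$.*

*Proof.* *Step 1.* The region beyond a quoted oblique line $L(\alpha,\beta)$ is a quadrilateral with diagonals $L(\alpha,\infty)$ and $L(\infty,\beta)$. Apply Lemma 12 with $i=0$ to the negatives of the options. It shows that a vertical or horizontal line has nonzero defect on this quadrilateral. It also shows that, of two nonparallel oblique lines, at least one has nonzero defect on the quadrilateral of the other.

By Lemma 10, both diagonals are therefore quoted for some oblique line. In particular a vertical line is quoted. It follows that both diagonals are quoted for every quoted oblique line.

*Step 2.* Let $L(\alpha,\beta)$ be quoted and oblique, and let $L(\alpha',\infty)$ be quoted, with $\alpha'\ne\alpha$. We show that $L(\alpha',\beta)$ is quoted.

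If $\alpha'>\alpha$, the cell with vertices $(\alpha,0)$, $(\alpha',0)$, $e_2$, $(0,\beta)$ has the quoted diagonal $L(\alpha,\infty)$. Its other diagonal is $L(\alpha',\beta)$, and Lemma 10 applies.

If $\alpha'<\alpha$, the two lines meet at $R=(\alpha',\beta')$ with $0<\beta'<\beta$. The cell with vertices $R$, $(\alpha,0)$, $e_1$, $e_2$ has the quoted diagonal $L(\alpha,\infty)$. Hence
$$L(\infty,\beta')\text{ is quoted, with }\beta'<\beta. \tag{8}$$
On the cell with vertices $(0,0)$, $(\alpha',0)$, $R$, $(0,\beta)$, the payoff $(S_2-\beta')^+$ is positive at the last vertex only. By Lemma 10, the diagonal $L(\alpha',\beta)$ is quoted.

*Step 3.* Suppose that two vertical lines, with $\alpha'<\alpha$, are quoted. Let $L(\infty,\beta)$ be the lowest quoted horizontal line. By Step 2 and its mirror image, $L(\alpha,\beta)$ is quoted. Then (8) contradicts the choice of $\beta$. So exactly one vertical line is quoted, and by symmetry exactly one horizontal line. Step 1 now leaves only one oblique line. □

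*Proof of Proposition 8.* Consider a block that is not a smile, and scale all its strikes to $1$. Call two of its assets *twins* if their columns in the block's weight matrix are proportional. There are at least two classes of twins. Call two classes adjacent if they occur in a common option. The resulting graph is connected.

Lemma 13 applies to any two assets from adjacent classes. Hence the nonzero entries of each column are equal. After rescaling the assets, every option of the block has the form
$$c_J=\Big(\sum_{i\in J}S_i-1\Big)^+.$$
If there are exactly two classes, Lemma 13 shows that the block is a triple.

Otherwise, choose assets $1,2,3$ from distinct classes, with the class of $2$ adjacent to the other two. Work in the face spanned by cash and these assets. Let $\mathcal F$ consist of $\emptyset$ and the sets $J\cap\{1,2,3\}$ coming from quoted options.

*The family $\mathcal F$ is closed under differences.* Let $J,J'\in\mathcal F$ with $J\setminus J'\ne\emptyset$. Then
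$$f:=c_J-c_{J'}+\sum_{i\in J'\setminus J}S_i\ \ge\ c_J-c_{J\cap J'}\ \ge\ c_{J\setminus J'}.$$
In homogeneous coordinates, $f$ vanishes at $e_0+e_i$ for $i\in J\setminus J'$, and at $e_m$ for the other $m\in\{1,2,3\}$. These three points span the hyperplane of $c_{J\setminus J'}$. By Lemma 9, $J\setminus J'\in\mathcal F$.

It follows that $\mathcal F$ is also closed under intersections. Its members cover the three assets and distinguish any two of them, so it contains the singletons. It is therefore closed under taking subsets. In particular, it contains $\{1,2\}$ and $\{2,3\}$.

The cell $\{S_1+S_2=1,\ S_3\le1\}$ is a square with the quoted diagonal $S_2+S_3=1$. Its other diagonal joins $(1,0,0)$ and $(0,1,1)$, and is cut out by the ordinary hyperplane $S_1+S_3=1$. By Lemma 10 this diagonal is quoted. Only $\{1,2\}$ and $\{1,3\}$ give hyperplanes through both points, and the first contains the whole square. Hence $\{1,3\}\in\mathcal F$.

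Finally, consider the cell
$$\{S_1+S_3=1,\ \ S_1+S_2\ge1,\ \ S_2+S_3\ge1\}.$$
Its vertices, in cyclic order, are $(0,1,1)$, $(\frac12,\frac12,\frac12)$, $(1,1,0)$ and $e_2$. The diagonal $S_2=1$ is quoted. The other diagonal is cut out by the ordinary hyperplane $2S_1=1$, so it is quoted too. But only $\{1,3\}$ gives a hyperplane through $(\frac12,\frac12,\frac12)$ and $e_2$, and this hyperplane contains the whole cell. This contradiction completes the proof. □

## 4 Some examples

All three examples have two assets, and all values are exact.

### 4.1 An index call and a vanilla call

Quote $(S_1+S_2-1)^+$ and $(S_2-1)^+$. Both separate cash from asset $2$, so they form a cycle. Let $S$ be uniform on $\{(0,0),(1,0),(0,2)\}$, so that both options cost $1/3$.

For the call $(S_1-1)^+$, inequality (1) gives $U=0$. The point $x=(0,\frac13,0)$ is feasible in (2), so $U_+=1/3$, the forward price of asset $1$. The best long-only hedge is thus no cheaper than holding the asset.

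### 4.2 A currency triangle

Quote $(S_1-1)^+$, $(S_2-1)^+$ and $(S_1-S_2)^+$, which form a cycle of length three. Let $S$ be uniform on $\{(1,0),(0,1)\}$. The hedge
$$(S_1+S_2-1)^+\le S_1-(S_1-S_2)^++(S_1-1)^++(S_2-1)^+$$
costs nothing. The point $x=(\frac12,\frac12,\frac12)$ is feasible in (2), and the long-only hedge $S_2+(S_1-1)^+$ costs $1/2$. Hence $U=0$ and $U_+=1/2$.

### 4.3 An index call and an exchange option

Let both forwards equal $1$. Quote $(S_1+S_2-2)^+$ at ask $p\ge0$ and $(S_1-S_2)^+$ at ask $q\ge0$, with $p+q\le1$ and any bids below the asks. The two options involve the same assets, yet the market is acyclic. The quotes are locally arbitrage-free, and hence arbitrage-free by Theorem 3. The sharp upper bound for $(S_1-1)^+$ is therefore
$$\max\{x_1-x_0:\ x\in[0,1]^3,\ |x_1+x_2-2x_0|\le p,\ |x_1-x_2|\le q\}=\frac{p+q}2.$$
It is attained by buying half of each option. By Theorem 3, formula (2) remains sharp if we add any number of strikes to either smile, provided the quotes stay arbitrage-free. A single vanilla quote, on the other hand, creates a cycle.
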